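# A COUNTING PROOF OF THE POSTERIOR LAPLACE TRANSFORM FOR COMPLETELY RANDOM FAILURE RATES

Claude

*Autonomous unpublished manuscript*

Ammann (1985) obtained the posterior Laplace transform, under independent right censoring, of a failure rate whose increasing and decreasing parts are generated by two independent, centered completely random measures. His formula contains a sum over the partitions of the uncensored observations. Here it is derived by computing in two ways the probability that a vector of Poisson counts equals $(0,1,\ldots,1)$. The partitions appear because they are the only ways to write this vector as a sum of nonzero vectors of nonnegative integers. The argument starts from the prior Laplace transform and needs no differentiation, Palm calculus, induction or moment conditions. It also covers competing risks with independent priors, and proportional hazards with given regression coefficients.

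Bayesian nonparametric estimation \* posterior Laplace transform \* completely random measure \* compound Poisson distribution

## 1. Introduction

A convenient way to place a prior on absolutely continuous lifetime distributions is to make the failure rate random. Dykstra and Laud (1981) did this with a gamma process, which gives increasing failure rates. Ammann (1985) allowed increasing, decreasing and U-shaped rates by taking

$$h(u)=Y_1[0,u]+Y_2(u,\infty),$$

where $Y_1$ and $Y_2$ are independent, centered completely random measures in the sense of Kingman (1967), and $Y_2$ is finite. His main result, Theorem 2.2 of that paper, gives the joint posterior Laplace transform of $Y_1$ and $Y_2$ from independently right censored data with $m$ observed failures.

Ammann's proof takes a mixed derivative of order $m$ of the prior transform, and the evaluation of that derivative is omitted. James (2005), extending Lo and Weng (1989), gave a derivation for general kernels which underlies later work such as Ho (2006) and Del Sole, Lijoi and Prünster (2026). It represents the prior by a Poisson random measure, makes an exponential change of measure, and applies a Palm disintegration indexed by partitions, whose proof takes a section of its own. One can instead apply the multivariate Mecke formula and sort $m$-tuples of Poisson points by their coincidences, as in the moment calculations of Last, Penrose, Schulte and Thäle (2014). That route is short only after the Poisson representation and the multivariate Mecke formula have been established.

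The purpose of this paper is to prove the theorem without these tools. Apart from a factor that is removed by monotone convergence, the expected likelihood is the probability that certain Poisson counts, with means depending on $Y_1$ and $Y_2$, equal $(0,1,\ldots,1)$. One generating function shows that the counts have a compound Poisson law, and the probability can then be read off. The counts are always finite, so no moments of the prior are needed. The Lévy measures may also have atoms.

The theorem is Ammann's, and the ingredients are classical. The identity (2.4) below is the relation between moments and cumulants (Leonov and Shiryaev (1959)) for an exponentially tilted law, and the counting argument is a probabilistic counterpart of comparing coefficients in that relation. That an infinitely divisible mixture of Poisson laws is compound Poisson goes back to Feller (1943) and Maceda (1948); the case needed is proved below. Pitman (2006, Chapter 1) describes the connection between compound Poisson laws and partitions, and Brück (2025) interprets posterior partitions through minima of Poisson points. What is offered here is the use of a single count probability to prove the posterior formula.

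Section 2 contains the proof, followed by the resulting description of the posterior and the posterior means. Sections 3 and 4 apply it to competing risks and to proportional hazards.

## 2. The posterior Laplace transform of the failure rate

Let $T=[0,\infty)$ and $\mathbb R_+=(0,\infty)$. Let $Y_1,Y_2$ be independent, centered completely random measures on $T$ whose Lévy measures satisfy

$$\int_{\mathbb R_+\times[0,u]}(v\wedge1)\,Q_1(dv,dt)<\infty\quad(u\in T),\qquad \int_{\mathbb R_+\times T}(v\wedge1)\,Q_2(dv,dt)<\infty .$$

Thus, almost surely, $Y_1$ is finite on bounded sets and $Y_2$ is finite. Place them on two disjoint copies of $T$, and regard them as one random measure $Y$ with Lévy measure $Q$. A function on the union is a pair $g=(g_1,g_2)$, and $Y(g)=\int g_1\,dY_1+\int g_2\,dY_2$. The prior is defined by

$$E\,e^{-Y(g)}=e^{-\psi(g)},\qquad \psi(g)=\int(1-e^{-vg})\,dQ. \tag{2.1}$$

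By monotone convergence, (2.1) extends from bounded $g\ge0$ with compact support to all measurable $g\geq0$. Call a measurable function $g$ with values in $[0,\infty)$ *admissible* if $Y(g)<\infty$ a.s. In that case $\psi(g)<\infty$ by (2.1). Throughout, $a^+=\max(a,0)$ and $0\cdot\infty=0$.

The failure rate is $h(u)=Y(b_u)$, where $b_u(t)=(I\{t\le u\},\,I\{t>u\})$. Put $H(z)=\int_0^z h(u)\,du$. Given $Y$, the lifetimes $X_1,\ldots,X_n$ are independent with survival function $e^{-H}$. The censoring times $C_1,\ldots,C_n$ are i.i.d. with any distribution $G$ on $T$, and are independent of $Y$ and the lifetimes. The data are the values $z_j$ of $X_j\wedge C_j$ and $\delta_j$ of $I\{X_j\le C_j\}$. Let $s_1,\ldots,s_m$ be the uncensored times, and set

$$f_1(t)=\sum_{j=1}^n(z_j-t)^+,\qquad f_2(t)=\sum_{j=1}^n(z_j\wedge t). \tag{2.2}$$

The functions $b_u$ and $f=(f_1,f_2)$ are admissible, and Tonelli's theorem gives $\sum_jH(z_j)=Y(f)$.

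Given $Y$, one observation has density $h(z)^\delta e^{-H(z)}$ with respect to the measure that equals $P(C_1\ge z)\,dz$ on $\{\delta=1\}$ and $G(dz)$ on $\{\delta=0\}$. The likelihood is therefore $L=e^{-Y(f)}\prod_{i=1}^mY(b_{s_i})$. Since $EL$ is the marginal density of the data, $0<EL<\infty$ for almost every sample. For such a sample, Bayes' formula gives the posterior Laplace transform

$$\Psi(\xi)=\frac{E\,[\,e^{-Y(f+\xi)}\prod_{i=1}^mY(b_{s_i})\,]}{E\,[\,e^{-Y(f)}\prod_{i=1}^mY(b_{s_i})\,]}. \tag{2.3}$$

Let $\Gamma(m)$ be the set of partitions of $\{1,\ldots,m\}$, with $\Gamma(0)$ consisting of the empty partition. Both expectations in (2.3) will be found by showing that, for admissible $g,k_1,\ldots,k_m$,

$$E\Big[e^{-Y(g)}\prod_{i=1}^mY(k_i)\Big]=e^{-\psi(g)}\sum_{\sigma\in\Gamma(m)}\prod_{\tau\in\sigma}\kappa_\tau(g),\qquad \kappa_\tau(g)=\int e^{-vg}\prod_{i\in\tau}(vk_i)\,dQ, \tag{2.4}$$

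where the two sides may be infinite.

To prove (2.4), put $k_0=g$ and $k=k_0+\cdots+k_m$. Given $Y$, let $N=(N_0,\ldots,N_m)$ have independent Poisson coordinates with means $Y(k_0),\ldots,Y(k_m)$. Then

$$P\{N=(0,1,\ldots,1)\}=E\Big[e^{-Y(k)}\prod_{i=1}^mY(k_i)\Big]. \tag{2.5}$$

For each nonzero vector $a=(a_0,\ldots,a_m)$ of nonnegative integers, define

$$\lambda_a=\int e^{-vk}\prod_{i=0}^m\frac{(vk_i)^{a_i}}{a_i!}\,dQ .$$

For $\theta\in[0,1]^{m+1}$, write $\theta^a=\prod_i\theta_i^{a_i}$. Summing the exponential series under the integral gives $\sum_a\lambda_a\theta^a=\int e^{-vk}(e^{v\sum_i\theta_ik_i}-1)\,dQ$. In particular, $\sum_a\lambda_a=\psi(k)<\infty$. The difference of these two sums is $\psi(\sum_i(1-\theta_i)k_i)$, so by (2.1),

$$E\,\theta^N=E\exp\Big\{-Y\Big(\sum_{i=0}^m(1-\theta_i)k_i\Big)\Big\}=\exp\Big\{-\sum_a\lambda_a(1-\theta^a)\Big\}.$$

The right side is the generating function of $\sum_a aM_a$, where the $M_a$ are independent Poisson variables with means $\lambda_a$. Hence $N$ has the same distribution as this sum.

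Now nonzero vectors of nonnegative integers add up to $(0,1,\ldots,1)$ exactly when they are the indicator vectors $1_\tau$ of the groups $\tau$ of a partition $\sigma\in\Gamma(m)$, each taken once. For a given $\sigma$, the event that $M_a=1$ for these vectors and $M_a=0$ for all others has probability $e^{-\psi(k)}\prod_{\tau\in\sigma}\lambda_{1_\tau}$. These events are disjoint, and $\lambda_{1_\tau}=\kappa_\tau(k)$. Thus

$$P\{N=(0,1,\ldots,1)\}=e^{-\psi(k)}\sum_{\sigma\in\Gamma(m)}\prod_{\tau\in\sigma}\kappa_\tau(k). \tag{2.6}$$

Equate (2.5) and (2.6), with $\varepsilon k_1,\ldots,\varepsilon k_m$ in place of $k_1,\ldots,k_m$, and cancel $\varepsilon^m$. The result is (2.4) with $g$ replaced by $g_\varepsilon=g+\varepsilon(k_1+\cdots+k_m)$. As $\varepsilon\downarrow0$, the left side, the factor $e^{-\psi(g_\varepsilon)}=Ee^{-Y(g_\varepsilon)}$, and each $\kappa_\tau(g_\varepsilon)$ increase to their values at $g$, by monotone convergence. This proves (2.4).

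It remains to substitute (2.4) into (2.3), with $k_i=b_{s_i}$. Since

$$\prod_{i\in\tau}b_{s_i}(t)=\Big(I\{t\le\min_{i\in\tau}s_i\},\ I\{t>\max_{i\in\tau}s_i\}\Big),\qquad \psi(f)-\psi(f+\xi)=\int(e^{-v\xi}-1)e^{-vf}\,dQ,$$

the following theorem is obtained.

**Theorem 2.1** (Ammann). *For the prior and censoring scheme above, and $m\ge0$, let*

$$\begin{aligned}q(\xi)=\sum_{\sigma\in\Gamma(m)}\prod_{\tau\in\sigma}\Big\{&\iint I\{t\le\min_{i\in\tau}s_i\}\,v^{|\tau|}e^{-v[f_1(t)+\xi_1(t)]}\,Q_1(dv,dt)\\ +&\iint I\{t>\max_{i\in\tau}s_i\}\,v^{|\tau|}e^{-v[f_2(t)+\xi_2(t)]}\,Q_2(dv,dt)\Big\},\end{aligned}$$

*where $|\tau|$ is the size of $\tau$. Then $0<q(0)<\infty$ for almost every sample. For every such sample and every admissible $\xi=(\xi_1,\xi_2)$, in particular for bounded measurable $\xi\ge0$ with compact support, the joint posterior Laplace transform of $Y_1$ and $Y_2$ is*

$$\Psi(\xi)=\frac{q(\xi)}{q(0)}\exp\Big\{\sum_{r=1}^2\iint(e^{-v\xi_r(t)}-1)\,e^{-vf_r(t)}\,Q_r(dv,dt)\Big\}. \tag{2.7}$$

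For $m>0$ this is Ammann's Theorem 2.2, with the exponents written out as his equation (2.8) requires. For $m=0$, $q\equiv1$ and it is his Theorem 2.1.

The transform may also be considered for bounded $\xi$ of either sign with compact support, although it can then be infinite. This case follows by recognizing the law in (2.7), which is the mixture described by James (2005). Let

$$\nu_\tau=v^{|\tau|}e^{-vf}\prod_{i\in\tau}b_{s_i}\cdot Q,$$

a measure with total mass $\kappa_\tau(f)$. Choose $\sigma\in\Gamma(m)$ with probability $\prod_{\tau\in\sigma}\kappa_\tau(f)/q(0)$. Given $\sigma$, draw independent pairs $(V_\tau,U_\tau)$ of masses and locations from the laws $\nu_\tau/\kappa_\tau(f)$, $\tau\in\sigma$. Independently, let $Y^*$ be a centered completely random measure with Lévy measure $e^{-vf}Q$. Let $\tilde Y$ be $Y^*$ with the masses $V_\tau$ added at the points $U_\tau$.

By independence, $Ee^{-\tilde Y(\xi)}$ is the right side of (2.7): the added masses contribute $q(\xi)/q(0)$, and $Y^*$ contributes the exponential. The law of a locally finite random measure is determined by its Laplace transform on nonnegative continuous functions with compact support (Kallenberg (2017, Chapter 2)). So $\tilde Y$ has the posterior law.

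The same computation applies to bounded signed $\xi$ with compact support. Indeed, the defining formula (2.1) holds for such functions and any of these priors, including $Y^*$, with values in $(0,\infty]$. This is Campbell's theorem (Kingman (1993, Section 3.2)), with monotone convergence when the integral diverges.

**Theorem 2.2.** *In the setting of Theorem 2.1, if $0<q(0)<\infty$, then the posterior law of $Y$ is the law of $\tilde Y$. Moreover, (2.7) holds, with values in $(0,\infty]$, for every bounded measurable $\xi$ with compact support.*

Posterior means require no differentiation either. The posterior mean of $h(u)$ is $E[L\,Y(b_u)]/EL$, and its numerator is (2.4) with one more factor. Also, $H(u)=Y(\xi)$ for the admissible function $\xi(t)=((u-t)^+,\,u\wedge t)$.

**Theorem 2.3.** *In the setting of Theorem 2.1, suppose that $0<q(0)<\infty$. The posterior mean of $h(u)$, possibly infinite, is $q_u/q(0)$, where $q_u$ is $q(0)$ computed from the $m+1$ times $s_1,\ldots,s_m,u$ with $f$ left unchanged. The posterior mean of $e^{-H(u)}$ is (2.7) evaluated at $\xi(t)=((u-t)^+,\,u\wedge t)$.*

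**Example.** Let $Q_2=0$, and let $Q_1$ be the measure $\alpha v^{-1}e^{-v}dv$ concentrated at $t=0$. Then $h$ is constant in time and has a gamma prior with shape $\alpha$ and rate 1. Put $R=\sum_jz_j$ and $\rho=(1+R)/(1+R+\xi_1(0))$, where $\xi_1(0)\ge0$. The factor of $q(\xi)$ belonging to $\tau$ is

$$\alpha\,(|\tau|-1)!\,(1+R+\xi_1(0))^{-|\tau|},$$

so $q(\xi)/q(0)=\rho^m$. The exponential in (2.7) equals $\rho^\alpha$. Hence $\Psi(\xi)=\rho^{\alpha+m}$, the transform of the familiar gamma posterior with shape $\alpha+m$ and rate $1+R$.

## 3. Competing risks

Suppose that each of $n$ systems has $d$ components in series. The component failure rates $h_1,\ldots,h_d$ have independent priors of the kind used in Section 2, and all component lifetimes are independent given these rates. Censoring is as before. For system $j$, the data are the time $z_j$ and a label $\delta_j$, which names the failed component or is 0 if the system is censored. As in Section 2, the likelihood is

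$$\prod_{l=1}^d\Big[\exp\Big\{-\sum_{j=1}^n\int_0^{z_j}h_l(u)\,du\Big\}\prod_{j:\,\delta_j=l}h_l(z_j)\Big].$$

The $l$th factor involves only the $l$th pair of random measures and has the form of $L$. Since the prior is also a product, the posterior is a product, and (2.4) evaluates each factor.

**Theorem 3.1.** *Under these assumptions, for almost every sample, the $d$ pairs of random measures are independent a posteriori. The transform of the $l$th pair at an admissible $\xi$ is (2.7), computed with the Lévy measures of that pair. The $s_i$ are the times of failures due to component $l$, and $f$ is formed by (2.2) from all $n$ times.*

## 4. Proportional hazards

In the model of Cox (1972), device $j$ has failure rate $c_jh(u)$, where $c_j=\exp(-x_j'\beta)$ and $x_j$ is a known vector of covariates. Let the prior for $h$ and the censoring be as in Section 2, let the lifetimes be independent given $h$, and hold $\beta$ fixed. Replace (2.2) by

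$$f_1(t)=\sum_{j=1}^nc_j(z_j-t)^+,\qquad f_2(t)=\sum_{j=1}^nc_j(z_j\wedge t). \tag{4.1}$$

The likelihood is then $L\prod_jc_j^{\delta_j}$. The constant cancels from (2.3), and (2.4) applies as before.

**Theorem 4.1.** *Under these assumptions, for each fixed $\beta$, Theorems 2.1–2.3 hold for the baseline failure rate with $f$ given by (4.1). The marginal likelihood of $\beta$ is $e^{-\psi(f)}q(0)\prod_jc_j^{\delta_j}$.*
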